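# Quantum Speedups with Bounded Coherence for Heavy-Tailed Mean Estimation and Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of the quantum speedup for heavy-tailed mean estimation survives when the computer must be measured after at most $D$ queries. Let a random vector in $\mathbb R^d$ have $p$-th central moment at most $\sigma^p$, let $\epsilon$ be the target error, and put $\kappa=\sigma/\epsilon$. We determine the query complexity up to logarithmic factors for all $p\in(1,2]$, $d$, $D$ and $\kappa\ge1$. For $p\le4/3$ it is $\kappa^{\frac{p}{2(p-1)}}+\kappa^{\frac p{p-1}}/D$. For $p>4/3$ it is

$$\min\{d,\kappa^2\}^{\frac{3p-4}{4(p-1)}}\kappa^{\frac{p}{2(p-1)}}+\frac{\kappa^{\frac p{p-1}}}{D}+\kappa^2\min\Big\{1,\frac dD\Big\}^{\frac{3p-4}{p}}.$$

Under bounded variance, circuits with at most $d$ queries therefore give no speedup. Under heavier tails, short circuits give a speedup of order $D$ in every dimension. The lower bound rests on a new inequality, which controls the total Fisher information of a query algorithm by counting collisions in a compressed oracle. We also obtain the tight trade-off for nonconvex and convex stochastic optimization in high dimension.

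## 1 Introduction

Consider the problem

$$\min_{x\in\mathcal X\subseteq\mathbb R^d}f(x)=\mathbb E_\xi[F(x;\xi)],$$

where $f$ is accessed through stochastic gradients whose variance may be infinite.

**Assumption 1.1.** For some $p\in(1,2]$ and $\sigma>0$, every $x$ satisfies $\mathbb E\nabla F(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla F(x;\xi)-\nabla f(x)\|^p\le\sigma^p$.

Write $p'=p/(p-1)$ and $\kappa=\sigma/\epsilon$. Classically, estimating one gradient to error $\epsilon$ takes $\Theta(\kappa^{p'})$ samples [2]. The optimal rates for nonconvex and convex optimization are $\epsilon^{-2-p'}$ and $\epsilon^{-p'}$ [3, 4].

Quantum speedups were first obtained for vectors with bounded variance [5, 7] and for heavy-tailed scalars [6]. Luo, Liu, Allcock, Zhang and Lui [1] treated heavy-tailed vectors. Their estimator `QHTME` makes $\tilde O(\sqrt d\,\kappa^{p'/2})$ queries and underlies their optimization methods `QNSGD` and `QPSGD`. They also proved a lower bound of order

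$$Q(\kappa,d)=\kappa^{p'/2}\min\{d,\kappa^2\}^{\max\{0,\,1-p'/4\}}.$$

A later report [8, Section 10.31.3] announces the optimal dependence on $d$ for unrestricted circuits, with an application to normalized gradient descent.

Luo et al. note that their circuits are too deep for present hardware [1, Appendix B]. For scalar amplitude estimation there is a standard remedy. Circuits with $D$ queries each reduce the classical cost by a factor $D$, until the unrestricted quantum cost is reached [9, 10]. This is optimal even with parallel queries [11, 12]. Similar restrictions have been studied for Boolean functions [13] and for collision finding [14]. We know of no corresponding result for random vectors, even for $p=2$. We therefore ask: *how far can the circuits in these algorithms be shortened, and at what cost in queries?*

The answer is the function

$$\Phi(\kappa,d,D)=Q(\kappa,d)+\frac{\kappa^{p'}}D+\mathbf 1\{p>4/3\}\,\kappa^2\min\Big\{1,\frac dD\Big\}^{\frac{3p-4}p}.\tag{1}$$

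It is always at most a constant times

$$\bar\Phi(\kappa,D)=\kappa^2+\kappa^{p'/2}+\kappa^{p'}/D.$$

The two have the same order when $p\le4/3$ or $d\ge\min\{D,\kappa^2\}$. Our contributions are the following.

- **A lower bound for all parameters.** Mean estimation with at most $D$ queries per circuit needs $\Omega(\Phi)$ queries, even with arbitrary classical adaptivity (Theorem 3.7). The third term of (1) shows that the scalar rule fails for vectors. This term cannot be obtained from lower bounds for parallel queries (Appendix A).

- **A Fisher information inequality.** Suppose that $k$ parameters govern disjoint events of probability $q/k$ each. A circuit making $t$ queries to a table of independent samples collects total Fisher information $O(t\sqrt q+t^2q/k)$ about them (Theorem 3.5). The part that is quadratic in $t$ is shared among the parameters.

- **A matching estimator.** We attain $\tilde O(\Phi)$ queries (Theorem 3.4). In view of [8], we claim no novelty for its special case $D=\infty$.

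- **Tight trade-offs for optimization.** We prove upper and lower bounds for nonconvex and convex problems. They match in high dimension (Theorems 4.2 and 5.2).

**Table 1.** Queries needed to estimate a mean to error $\epsilon$.

| Reference | Setting | Queries per circuit | Total queries |
|---|---|---|---|
| [2] | all $p,d$ | classical | $\Theta(\kappa^{p'})$ |
| [9, 10, 12] | bounded scalar | $D$ | $\tilde\Theta(\epsilon^{-1}+\epsilon^{-2}/D)$ |
| [5] | $p=2$ | unrestricted | $\tilde\Theta(\min\{\sqrt d\,\kappa,\kappa^2\})$ |
| [1] | all $p,d$ | unrestricted | $\tilde O(\sqrt d\,\kappa^{p'/2})$ and $\Omega(Q)$ |
| **Theorems 3.4, 3.7** | all $p,d$ | $D$ | $\tilde O(\Phi)$ and $\Omega(\Phi)$ |

**Table 2.** Queries for optimization, with all parameters except $\epsilon,d,D$ fixed. The lower bounds are for sufficiently large $d$.

| Reference | Nonconvex | Convex |
|---|---|---|
| Classical [3, 4] | $\Theta(\epsilon^{-2-p'})$ | $\Theta(\epsilon^{-p'})$ |
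| Unrestricted circuits [1] | $\tilde O(\sqrt d\,\epsilon^{-2-p'/2})$ | $\tilde O(\sqrt d\,\epsilon^{-1-p'/2}+\epsilon^{-2})$ |
| **Theorems 4.2, 5.2** | $\tilde\Theta(\epsilon^{-4}+\epsilon^{-2-p'/2}+\epsilon^{-2-p'}/D)$ | $\tilde\Theta(\epsilon^{-2}+\epsilon^{-p'/2}+\epsilon^{-p'}/D)$ |

## 2 Preliminaries

Vectors carry the Euclidean norm and matrices the operator norm. We write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. Implicit constants depend only on $p$. A tilde hides powers of logarithms of $\kappa$, of $1/\delta$ and, in Section 4, of $T$. As in [1], only queries are counted and the rounding of real numbers is ignored.

**Definition 2.1 (Sampling oracle [1]).** A sampling oracle for a finitely supported random vector $X$ is any unitary $O$ such that

$$O|0\rangle|0\rangle=\sum_x\sqrt{\Pr[X=x]}\,|x\rangle|\psi_x\rangle$$

for some unit vectors $\psi_x$. A query applies $O$ or $O^{-1}$, possibly controlled. An algorithm knows the register sizes and must work for every such $O$.

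**Definition 2.2 ($D$-bounded algorithm).** Let $D\in\mathbb N\cup\{\infty\}$. A $D$-bounded algorithm is a classical randomized procedure that runs a sequence of quantum circuits. Each circuit may depend on all earlier outcomes. It starts in the zero state, makes at most $D$ queries with arbitrary gates between them, and is then measured completely. The *cost* is the largest total number of queries over all sequences of outcomes.

**Definition 2.3 (Gradient oracle [1]).** For every $x$ we are given a sampling oracle for $\nabla F(x;\xi)$. Query points are classical. In a $D$-bounded algorithm they are chosen together with the circuit, and one circuit may use several points.

We use the following known results.

**Lemma 2.4.** Let $\delta,\eta\in(0,1/2)$.

1. ([21]; [1, Theorem 2.5].) If $\|X-\mathbb EX\|_{L^p}\le\sigma$, then $O(\log(1/\delta))$ classical samples yield $\zeta$ with $\|\zeta-\mathbb EX\|\le\sigma$, with probability at least $1-\delta$.
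2. ([22, Theorem 30].) Let $U$ be a unitary, $\Pi$ a projector and $\gamma>1$, with $\|\Pi U|0\rangle\|\le1/(2\gamma)$. With $O(\gamma\log(\gamma/\eta))$ uses of $U^{\pm1}$ one can prepare a state whose flagged component is $\tilde\gamma\,\Pi U|0\rangle$, where $|\tilde\gamma/\gamma-1|\le\eta$.
3. ([22, Corollary 60].) Let a Hermitian matrix $H$ be the top-left block of a unitary $U$, and let $\lambda>0$. Some circuit with $O(\lambda+\log(1/\eta))$ controlled uses of $U^{\pm1}$ has top-left block within $\eta$ of $e^{i\lambda H}$.
4. ([23, Corollary 17].) Let $U$ be Haar distributed on $\mathrm U(M)$, and let $F$ be $\ell$-Lipschitz in Hilbert–Schmidt norm. Then $\Pr[F(U)>\mathbb EF+v]\le e^{-cMv^2/\ell^2}$ for all $v>0$, where $c>0$ is absolute.
5. For $\theta$ uniform on $[-\tau,\tau]^k$ and smooth $g>0$, we have $\mathbb E[g\ln(g/\mathbb Eg)]\le\tau^2\,\mathbb E[\|\nabla g\|^2/g]$.

Item 5 follows from the Gaussian logarithmic Sobolev inequality [24], because the uniform law is a $\tau$-Lipschitz image of the standard Gaussian.

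If $\Pr[Z\ne0]\le1/(4\gamma^2)$, item 2 gives a sampling oracle for a vector $Z'$ with $\Pr[Z'=z]=\tilde\gamma^2\Pr[Z=z]$ for all $z\neq0$. We call $Z'$ the *$\gamma$-amplification* of $Z$. For $\gamma=1$ we take $Z'=Z$, which costs one query.

## 3 Heavy-Tailed Mean Estimation with Bounded Coherence

**Problem 3.1.** We are given $0<\epsilon\le\sigma$ and a sampling oracle for $X\in\mathbb R^d$ with $\|X-\mathbb EX\|_{L^p}\le\sigma$. Output $\tilde\mu$ with $\|\tilde\mu-\mathbb EX\|\le\epsilon$.

Both bounds reduce to a *shell*: a vector of norm at most $1$ that is nonzero with probability at most $q$. We will show that estimating its mean to error $q/\sqrt m$ costs about

$$\mathsf C(q,m,d)=\frac m{Dq}+\min\Big\{\frac m{\sqrt q},\ \sqrt{\frac{md}q}+\frac{md}{Dq}\Big\}.$$

The function $\Phi$ is the cost of the hardest shell that the moment condition allows.

**Lemma 3.2.** Let $\kappa\ge1$ and $m(q)=\kappa^2q^{2/p'}$.

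1. For $(4\kappa)^{-p'}\le q\le1$, we have $\mathsf C(q,m(q),d)=O(\Phi(\kappa,d,D))$.
2. Let $k_0$ be an integer with $1\le k_0\le\min\{d,\kappa^2/4\}$. There are $q\in(0,1]$ and an integer $k$ with $k_0\le k\le\min\{d,m(q)/4\}$ such that $\mathsf C(q,m(q),k)=\Omega(k_0^{-p'/2}\Phi(\kappa,d,D))$.

All proofs for this section are in Appendix B.

### 3.1 Bounded-Coherence Heavy-Tailed Mean Estimator

We center as in [1] and split the vector into dyadic shells as in [5, 26]. Each shell is handled by the cheaper of two methods. The first draws classical samples after amplitude amplification [27]. The second combines many short runs of Jordan's algorithm [5, 28], using the random phase offset of [29]. Combining short, nearly unbiased runs was proposed for scalars in [30].

**Lemma 3.3.** Let $Z\in\mathbb R^d$ satisfy $\|Z\|\le1$ and $\Pr[Z\ne0]\le q\le1$, and let $m\ge1$. There is a $D$-bounded algorithm $\mathtt{Shell}(Z,q,m,\delta)$ that estimates $\mathbb EZ$ to error $q/\sqrt m$ with probability at least $1-\delta$. Its cost is $\mathsf C(q,m,d)\,\mathrm{polylog}(2m/(q\delta))$.

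**Algorithm 1** (Bounded-coherence estimator).

1. Obtain $\zeta$ from Lemma 2.4(1) with failure probability $\delta/2$. Put $Y=(X-\zeta)/(2\sigma)$.
2. Let $J\ge0$ be the least integer with $2^{(J+1)(p-1)}\ge4\kappa$.
3. Put $Z_0=\frac12Y\,\mathbf 1\{\|Y\|\le2\}$ and $Z_j=2^{-j-1}Y\,\mathbf 1\{2^j<\|Y\|\le2^{j+1}\}$ for $1\le j\le J$.
4. For $0\le j\le J$, put $q_j=2^{-jp}$ and $m_j=64(J+1)^2m(q_j)$, and compute $\tilde z_j=\mathtt{Shell}(Z_j,q_j,m_j,\frac{\delta}{2J+2})$.
5. Output $\zeta+2\sigma\sum_j2^{j+1}\tilde z_j$.

**Theorem 3.4.** Algorithm 1 is $D$-bounded, has cost $\tilde O(\Phi(\kappa,d,D))$, and solves Problem 3.1 with probability at least $1-\delta$.

### 3.2 Lower Bounds for Bounded-Coherence Mean Estimation

We first bound what one circuit can learn. Let $z=(z_j)$ be a finite table of independent samples from a law $P$ on a finite set $\mathcal Y$. A *table query* is a unitary $\sum_j|j\rangle\langle j|\otimes V_{j,z_j}$, where the unitaries $V_{j,y}$ are known. Suppose that a circuit makes table queries and returns an outcome $o$. For $h:\mathcal Y\to\mathbb R$ with $\mathbb E_Ph=0$, put $\|h\|_P^2=\mathbb E_Ph^2$ and

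$$\mathcal I(h)=\sum_o\frac{\big(\mathbb E_z\big[\Pr(o\mid z)\sum_jh(z_j)\big]\big)^2}{\mathbb E_z\Pr(o\mid z)}.$$

This is the Fisher information in $o$ for a perturbation of $P$ with score $h$.

**Theorem 3.5 (Fisher information of a query algorithm).** Every circuit with $t$ table queries satisfies the following, whatever the size of the table.

1. $\mathcal I(h)\le8t^2\|h\|_P^2$.
2. Let $\mathcal Y_1,\dots,\mathcal Y_k\subseteq\mathcal Y$ be disjoint, with $P(\mathcal Y_i)\le q/k$. Let $h_i$ have mean zero, vanish outside $\mathcal Y_i$, and satisfy $|h_i|\le1$. Then
$$\sum_{i=1}^k\mathcal I(h_i)\le24\,t\sqrt q+352\,\frac{t^2q}k.$$

Part 1 is an infinitesimal form of Belovs's Hellinger bound [17]. Summing it over $i$ gives only $O(t^2q)$, and part 2 is the new statement. Its proof combines the purification method of quantum metrology [20] with Zhandry's compressed oracle [15], in the version for product distributions [16]. Bounds on the trace of the Fisher information play a similar role in state tomography [18] and distributed estimation [19].

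Theorem 3.5 can be summed over circuits if each circuit sees a fresh table. Problem 3.1, however, supplies one fixed unitary. We bridge this gap by making the auxiliary states Haar random, a device also used in [35], and showing that a classical transcript retains nothing useful about them. A logarithmic Sobolev inequality then converts Fisher information to mutual information, as in [25].

**Proposition 3.6.** For every $\eta\in(0,1]$ there is $c_\eta>0$ with the following property. Let $k\ge1$, $m\ge4k$ and $q\in(0,1]$. There is a random pair $(u,O)$ such that:

- $u$ is uniform on $[-k^{-1/2},k^{-1/2}]^k$.
- $O$ is a sampling oracle for a vector $X$ with mean $u$ and $\|X\|_{L^p}=\sqrt m\,q^{-1/p'}$.
- Suppose that a $D$-bounded algorithm of cost at most $c_\eta\mathsf C(q,m,k)$ always outputs a set $S$ of measure at most $e^{-b}$ under the law of $u$. Then
$$\Pr[u\in S]\le\frac{\eta k+1}b+\frac1{100}.$$

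**Theorem 3.7.** Every $D$-bounded algorithm that solves Problem 3.1 with probability at least $2/3$ has cost $\Omega(\Phi(\kappa,d,D))$.

**Remark 3.8.** For $p=2$ and $D\le d$, the bound is $\Omega(\kappa^2)$. The classical sample mean is then optimal up to a constant factor, although unrestricted circuits need only $\tilde O(\sqrt d\,\kappa)$ queries.

**Remark 3.9.** For $4/3<p<2$, longer circuits can help, then stop helping, and then help again. For $p=3/2$ and $d=\kappa^{3/2}$, the complexity is

$$\Phi\asymp\begin{cases}\kappa^3/D,&1\le D\le\kappa,\\ \kappa^2,&\kappa\le D\le\kappa^{3/2},\\ \kappa^{5/2}D^{-1/3},&\kappa^{3/2}\le D\le\kappa^{15/8},\\ \kappa^{15/8},&D\ge\kappa^{15/8}.\end{cases}$$

## 4 Stochastic Nonconvex Optimization with Bounded Coherence

**Assumption 4.1.** The function $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $f(0)-\inf f\le\Delta$.

The goal is to output $x$ with $\|\nabla f(x)\|\le\epsilon$, with probability at least $2/3$. For the upper bound we follow `QNSGD` and take normalized steps, with Algorithm 1 as the gradient estimator. For the lower bound we place independent instances of Proposition 3.6 along a chain of the kind used in [32, 33, 34]. The proof is in Appendix C.

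**Theorem 4.2.** Let Assumptions 1.1 and 4.1 hold. Put $\kappa=\sigma/\epsilon\ge1$ and $T=L\Delta/\epsilon^2\ge C$, where $C$ is a sufficiently large constant.

1. A $D$-bounded algorithm achieves the goal at cost $\tilde O(T\,\Phi(\kappa,d,D))$.
2. If $\min\{d/T,\kappa^2\}\ge C\log(\kappa T)$, every $D$-bounded algorithm that achieves the goal has cost $\tilde\Omega(T\,\Phi(\kappa,\lfloor d/T\rfloor,D))$.

Under the hypothesis of part 2, the complexity is thus $\tilde\Theta(T\,\bar\Phi(\kappa,D))$ whenever $p\le4/3$ or $d\ge T\min\{D,\kappa^2\}$.

**Comparison with earlier bounds.** At $D=1$ we recover the classical rate [3]. At $p=2$ and large $d$ we recover, up to logarithms, the $\epsilon^{-4}$ bound of [34]. For $p\le4/3$ and large $d$, the exponent $2+p'/2$ of `QNSGD` is optimal in the model of Definition 2.3. Attaining it requires $D=\tilde\Omega(\kappa^{p'/2})$.

## 5 Stochastic Convex Optimization with Bounded Coherence

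**Assumption 5.1.** The set $\mathcal X$ is closed and convex, with diameter at most $R$. The function $f$ is convex, and the subgradients in Assumption 1.1 have norm at most $G$.

The goal is to output $x\in\mathcal X$ with $f(x)-\min_{\mathcal X}f\le\epsilon$, with probability at least $2/3$. We use projected stochastic gradient descent, and amplify each shell only in a random fraction of the iterations. The proof is in Appendix D.

**Theorem 5.2.** Let Assumptions 1.1 and 5.1 hold, and let $\epsilon\le cR\min\{G,\sigma\}$ for a sufficiently small constant $c$.

1. A $D$-bounded algorithm achieves the goal at cost $\tilde O(\bar\Phi(\kappa,D))$, where $\kappa=(G+\sigma)R/\epsilon$.
2. Every $D$-bounded algorithm that achieves the goal has cost $\Omega(\Phi(\sigma R/\epsilon,d,D))$.

If $G=O(\sigma)$, the bounds match whenever $p\le4/3$ or $d\ge\min\{D,\kappa^2\}$.

**Comparison with `QPSGD`.** The unbiased estimator used by `QPSGD` calls circuits of unbounded length. For fixed $G,R,\sigma$, part 1 attains the $\epsilon^{-2}$ rate of the bounded-variance problem for every $p\ge4/3$. It does so in any dimension, using circuits of $O(\epsilon^{-(2-p)/(p-1)})$ queries. By part 2, polynomially shorter circuits cannot attain this rate.

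## 6 Conclusion

We determined the trade-off between coherence and queries for heavy-tailed mean estimation in every dimension, and for stochastic optimization in high dimension. Apart from logarithmic factors, two questions remain. Our optimization bounds do not always match in lower dimensions. Also, the lower bounds use the oracle of [1], and we have not proved them for algorithms that can address the same random seeds in different circuits.

## Appendix A. Discussion on the Coherence Model

Definition 2.2 counts all the queries in a circuit. One could instead allow $D$ layers, each containing arbitrarily many parallel queries. In that model the third term of (1) disappears.

To see this, consider Method 2 in Appendix B.2, which applies $e^{i\lambda H}$ for a diagonal $H$. Copy the grid register $n$ times in the computational basis, apply $e^{i\lambda H/n}$ to every copy, and undo the copying. A scalar version of this idea appears in [31]. The circuit has $\tilde O(q^{-1/2})$ layers, so we may take $n\asymp\sqrt{dm}$ whenever Method 2 applies.

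This removes $md/(Dq)$ from $\mathsf C$, and the calculation in Appendix B.1 then gives total cost $\tilde O(Q+\kappa^{p'}/D)$. Hence no argument that also applies to parallel queries can prove Theorem 3.7.

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 3.2

With $m=m(q)$, put

$$a_0=\frac m{Dq},\qquad a_1=\frac m{\sqrt q},\qquad a_2=\sqrt{\frac{md}q},\qquad a_3=da_0.$$

Then $\mathsf C\asymp a_0+\min\{a_1,a_2\}+\min\{a_1,a_3\}$. Each $a_i$ is a monomial in $q$ with exponent in $[-1,1]$, and $a_0,a_2,a_3$ are nonincreasing.

We first show that the maximum of $\mathsf C$ over $[q_{\min},1]$, where $q_{\min}=\kappa^{-p'}$, has order $\Phi$. At $q_{\min}$ we have $m=1$, $a_0=\kappa^{p'}/D$ and $a_1=\kappa^{p'/2}\le a_2$. If $p\le4/3$, then $a_1$ is also nonincreasing, and the claim follows.

If $p>4/3$, then $a_1=\kappa^{p'/2}m^{1-p'/4}$ is increasing. It meets $a_2$ at $m=d$, so the maximum of $\min\{a_1,a_2\}$ is $Q$. It meets $a_3$ at $\sqrt q=d/D$, so the maximum of $\min\{a_1,a_3\}$ over $(0,1]$ is

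$$\kappa^2\min\{1,d/D\}^{4/p'-1}.$$

This is the third term of (1). If the meeting point lies below $q_{\min}$, this term is at most $a_1(q_{\min})\le Q$ and can be ignored. The claim follows.

Multiplying $q$ by $\lambda\ge1$ changes $\mathsf C(q,m(q),d)$ by a factor of at most $\lambda$. This gives part 1.

For part 2, start from a maximizer and increase $q$, if necessary, until $m(q)\ge4k_0$. This multiplies $q$ by at most $(4k_0)^{p'/2}$ and keeps $q\le1$. Take $k=\min\{d,\lfloor m/4\rfloor\}$. If $k<d$, then $k\ge m/8$, so $\sqrt{mk/q}\ge a_1/3$. In either case $\mathsf C(q,m,k)\ge\mathsf C(q,m,d)/3$. ∎

### B.2 Proof of Lemma 3.3

**Method 1.** We achieve cost $O\big((\frac m{Dq}+\frac m{\sqrt q})\log\frac2\delta\big)$. It suffices to obtain expected error $q/(9\sqrt m)$. Indeed, we can then repeat $O(\log(2/\delta))$ times and return an estimate that lies within $2q/(3\sqrt m)$ of more than half of the estimates.

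If $q>1/4$, average $O(m)$ classical samples. Otherwise let $\ell$ be the largest odd integer that is at most $\min\{D,1/(2\sqrt q)\}$. Put $a=\Pr[Z\ne0]$. We may assume $a>0$, since the estimator below is exact when $a=0$.

Amplitude amplification with $\ell$ queries returns a vector $Z'$ that is nonzero with probability

$$b=\sin^2(\ell\arcsin\sqrt a)\le\min\{1/2,\ell^2q\}.$$

Conditioned on being nonzero, $Z'$ and $Z$ have the same law. Hence $\mathbb EZ=(a/b)\,\mathbb EZ'$.

We have $a=g(b)$, where $g(v)=\sin^2(\ell^{-1}\arcsin\sqrt{\min\{v,1/2\}})$. At $v=\sin^2\phi$ with $0<\phi<\pi/4$,

$$0\le g'(v)=\frac{\sin(2\phi/\ell)}{\ell\sin2\phi}\le\frac2{\ell^2}.$$

So $g$ is $(2/\ell^2)$-Lipschitz and $a/b\le2/\ell^2$.

Draw $r$ copies of $Z'$. Let $\bar Z$ be their mean and $\hat b$ the fraction that are nonzero. Output $g(\hat b)\bar Z/\hat b$, or zero if $\hat b=0$. Since $\|\bar Z\|\le\hat b$, the error is at most

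$$\Big|g(\hat b)-\frac ab\hat b\Big|+\frac ab\|\bar Z-\mathbb EZ'\|\le\frac2{\ell^2}\big(2|\hat b-b|+\|\bar Z-\mathbb EZ'\|\big).$$

Its expectation is at most $6\sqrt{b/r}/\ell^2\le6\sqrt{q/r}/\ell$. Thus $r=O(m/(q\ell^2))$ suffices, and the cost is $r\ell=O(m/(q\ell))$, as claimed.

**Method 2.** Put $\eta=(q\delta/(2dm))^{C_1}$ and $\Lambda=C_2\log^2(1/\eta)$, for large constants $C_1,C_2$. If $d>m$ or $D\sqrt q<\Lambda$, Method 1 already proves the lemma. In the remaining case we achieve cost $\sqrt{md/q}+md/(Dq)$ up to logarithmic factors. Choosing the cheaper method then finishes the proof.

Let $Z'$ be the $\gamma$-amplification of $Z$, with $\gamma=\max\{1,1/(2\sqrt q)\}$, and put $\nu=\mathbb EZ'$. Then $\|\nu/\gamma^2-\mathbb EZ\|\le3\eta q$ and $\gamma^{-2}\le4q$. It therefore suffices to estimate $\nu$ to error $1/(8\sqrt m)$.

*Preparing a phase state.* Let $n$ be the largest even integer that is at most $2\min\{\sqrt{dm},D\sqrt q/\Lambda\}$. Let $v$ range over the grid $\{-\frac{n-1}2,\dots,\frac{n-1}2\}^d$. Put $\lambda=n\sqrt{\ln(n/\eta)}$, and let $H(v)$ be the expectation of $\langle v,Z'\rangle/\lambda$ after clipping to $[-1,1]$. For uniform $v$, the inequalities of Jensen and Hoeffding give

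$$\mathbb E_v\big(\lambda H(v)-\langle v,\nu\rangle\big)^2\le\int_0^\infty4s\,e^{-2(\lambda+s)^2/n^2}ds\le n^2e^{-2\lambda^2/n^2}=\eta^2.$$

The diagonal matrix $H$ is the top-left block of the following circuit: prepare $Z'$, rotate an ancilla so that its amplitude on $|0\rangle$ is the clipped value, and undo the preparation. Apply Lemma 2.4(3) to the uniform superposition over the grid. The result is within $O(\sqrt\eta)$ of

$$\bigotimes_{i=1}^d\frac1{\sqrt n}\sum_{v_i}e^{\mathrm iv_i\nu_i}|v_i\rangle.$$

This uses at most $\Lambda n/(2\sqrt q)\le D$ queries. We analyze the ideal state first.

*Measuring it.* Measure coordinate $i$ in a Fourier basis whose $n$ frequencies are equally spaced modulo $2\pi$, with a uniformly random offset. The observed frequency is $\nu_i+\xi$ modulo $2\pi$, where $\xi$ has density

$$F(\xi)=\frac{\sin^2(n\xi/2)}{2\pi n\sin^2(\xi/2)}.$$

Since $n$ is even, $F(\xi+\pi)=F(\xi)\tan^2(\xi/2)$. For $\alpha\in[-1,1]$, the arc $(\alpha,\alpha+\pi)$ therefore has probability $\frac12-\Gamma(\alpha-\nu_i)$, where

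$$\Gamma(s)=\int_0^sF(\xi)\big(1-\tan^2(\xi/2)\big)\,d\xi.$$

The function $\Gamma$ is odd, is nondecreasing on $[0,\pi/2]$, and satisfies $\Gamma(\pi-s)=\Gamma(s)$. Its derivative is at least $n/20$ on $[0,1/n]$. Hence $|\Gamma(s)|\ge\min\{n|s|,1\}/20$ for $|s|\le2$.

*Combining the runs.* Run the circuit $r$ times. Choose $\hat\nu_i\in[-1,1]$ so that the empirical frequency of its arc is as close as possible to $1/2$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-\delta/2$ all arc frequencies in all coordinates have error at most $\rho=O(\sqrt{\log(2d/\delta)/r})$.

Since $\nu_i$ is a candidate, $|\Gamma(\hat\nu_i-\nu_i)|\le2\rho$. If $\rho<1/40$, this gives $\|\hat\nu-\nu\|\le40\rho\sqrt d/n$. So $r=O((1+dm/n^2)\log(2d/\delta))$ suffices.

Using the actual states adds $O(r\sqrt\eta)\le\delta/2$ to the failure probability. Up to logarithmic factors, the cost is $(n+dm/n)/\sqrt q$, and hence $\sqrt{md/q}+md/(Dq)$. ∎

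### B.3 Proof of Theorem 3.4

All steps succeed with probability at least $1-\delta$. Successful centering gives $\mathbb E\|Y\|^p\le1$, so $\Pr[Z_j\ne0]\le q_j$. A query for $Z_j$ uses one query for $X$.

The omitted tail contributes at most

$$\mathbb E\big[\|Y\|\,\mathbf 1\{\|Y\|>2^{J+1}\}\big]\le2^{-(J+1)(p-1)}\le\frac1{4\kappa}$$

to the error in $\mathbb EY$. Shell $j$ contributes at most $2^{j+1}q_j/\sqrt{m_j}=1/(4(J+1)\kappa)$. The final error is therefore at most $2\sigma/(2\kappa)=\epsilon$.

Minimality of $J$ gives $q_j\ge(4\kappa)^{-p'}$ and $m_j\ge1$. Also $\mathsf C(q,\lambda m,d)\le\lambda\mathsf C(q,m,d)$ for $\lambda\ge1$. Since $J=O(\log2\kappa)$, Lemmas 3.2(1) and 3.3 give the cost bound. ∎

### B.4 Proof of Theorem 3.5

**Purification.** Give each table cell the space $\mathbb C^{\mathcal Y}\oplus\mathbb C|\bot\rangle$, and start it in $|P\rangle=\sum_y\sqrt{P(y)}|y\rangle$. A query becomes

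$$\mathcal O=\sum_j|j\rangle\langle j|\otimes\mathcal O_j,\qquad\mathcal O_j=\sum_{y\in\mathcal Y\cup\{\bot\}}|y\rangle\langle y|^{(j)}\otimes V_{j,y}.$$

Here $V_{j,\bot}=I$, and the superscript names the cell. Let $\Psi$ be the joint state just before the measurement.

For a one-cell operator $c$, write $\hat c=\sum_jc^{(j)}$. This operator commutes with the circuit's other gates and with its measurement projectors $\Pi_o$. Moreover,

$$[\hat c,\mathcal O]=\sum_j|j\rangle\langle j|\otimes[c^{(j)},\mathcal O_j].\tag{2}$$

Put $|w\rangle=|P\rangle-|\bot\rangle$ and $W=I-|w\rangle\langle w|$. The reflection $W$ exchanges $|P\rangle$ and $|\bot\rangle$. View a real function $g$ on $\mathcal Y$ as a diagonal operator with $g(\bot)=0$. Then $g^{(j)}$ commutes with $\mathcal O_j$. Since $\|w\|=\sqrt2$ and $\|gw\|=\|g\|_P$,

$$\|WgW-g\|=\|[W,g]\|\le3\|g\|_P.\tag{3}$$

**Splitting the score.** For $h$ of mean zero, put $a=|w\rangle\langle P|h$. Expanding $WhW$ gives $h=WhW+a+a^\dagger$. Thus

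$$b:=a+\tfrac12WhW=\tfrac12h+\tfrac12(a-a^\dagger)$$

satisfies $b+b^\dagger=h$. Both $a$ and $WhW$ annihilate $|P\rangle$, so $\hat a$ and $\hat b$ annihilate the initial state. Now

$$\mathbb E_z\Big[\Pr(o\mid z)\sum_jh(z_j)\Big]=\langle\Psi|\hat h\,\Pi_o|\Psi\rangle=2\,\mathrm{Re}\langle\Pi_o\Psi,\Pi_o\hat b\Psi\rangle.$$

The Cauchy–Schwarz inequality gives

$$\mathcal I(h)\le4\|\hat b\Psi\|^2.\tag{4}$$

**Part 1.** The vectors $w$ and $h|P\rangle$ are orthogonal, so $\|a-a^\dagger\|=\sqrt2\|h\|_P$. By (2), $\|[\hat b,\mathcal O]\|\le\sqrt2\|h\|_P$. Summing over the queries gives $\|\hat b\Psi\|\le\sqrt2\,t\|h\|_P$. Now apply (4).

**Part 2.** Let $a_i$ be the operator $a$ for $h_i$. Put

$$e_i=W\mathbf 1_{\mathcal Y_i}W,\qquad K=\sum_i\hat e_i^{\,2}.$$

In the language of compressed oracles, $K$ counts ordered pairs of recorded cells that lie in the same class $\mathcal Y_i$. The operators $\hat e_i$ and $\widehat{Wh_iW}$ are diagonal in a common basis. In that basis, the entries of the first dominate those of the second in absolute value. So (4) implies

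$$\sum_i\mathcal I(h_i)\le8\sum_i\|\hat a_i\Psi\|^2+2\langle\Psi|K|\Psi\rangle.\tag{5}$$

*The first term.* The vectors $h_i|P\rangle$ are orthogonal and have squared norm at most $q/k$. Hence $\sum_ia_i^\dagger a_i\preceq(2q/k)I$. By (2), every unit vector $\varphi$ satisfies $\sum_i\|[\hat a_i,\mathcal O]\varphi\|^2\le8q/k$. The triangle inequality over the $t$ queries gives

$$\sum_i\|\hat a_i\Psi\|^2\le8t^2q/k.\tag{6}$$

*The second term.* Let $K_s$ be the expectation of $K$ after $s$ queries, so that $K_0=0$. Fix a queried index $j$, and put $\nu_i=\hat e_i-e_i^{(j)}$. The operators $\nu_i$ act on the other cells. They commute with each other, with $K$ and with $\mathcal O_j$.

Each $e_i$ is a projector. On a joint eigenspace of the $\nu_i$ with eigenvalues $\nu=(\nu_1,\dots,\nu_k)$, we therefore have

$$K=\|\nu\|^2+(WgW)^{(j)},\qquad g=\sum_i(2\nu_i+1)\mathbf 1_{\mathcal Y_i}\ge0.$$

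Here $\|g\|_P\le\sqrt q+2\sqrt{q/k}\,\|\nu\|$. Since $g^{(j)}$ commutes with $\mathcal O_j$, inequality (3) shows that on this eigenspace

$$\|\mathcal O_j^\dagger K\mathcal O_j-K\|\le6\|g\|_P.$$

Average over $j$ and $\nu$ with their weights in the current state. Using $\|\nu\|^2\preceq K$ and Jensen's inequality, we get

$$K_{s+1}\le K_s+6\sqrt q+12\sqrt{qK_s/k}.$$

So $K_*=\max_{s\le t}K_s$ satisfies

$$K_*\le6t\sqrt q+12t\sqrt{qK_*/k}\le6t\sqrt q+\tfrac12K_*+72t^2q/k.$$

Thus $K_*\le12t\sqrt q+144t^2q/k$. Substituting this and (6) into (5) proves part 2. ∎

### B.5 Replacing a Fixed Oracle by Fresh Tables

Let $P$ be a law on a finite set $\mathcal Y$ of vectors. Give the auxiliary register the basis $|0\rangle,\dots,|M\rangle$. A unitary $U\in\mathrm U(M)$ acts on the last $M$ basis vectors and fixes $|0\rangle$.

For a unit vector $\phi\perp|0,0\rangle$, let

$$O[\phi]=I-(|0,0\rangle-\phi)(|0,0\rangle-\phi)^\dagger$$

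be the reflection that exchanges the two vectors. Note that $\|O[\phi]-O[\phi']\|\le3\|\phi-\phi'\|$. Fix orthonormal vectors $(v_y)_{y\in\mathcal Y}$ in $\mathbb C^M$. For a table $z\in\mathcal Y^M$, put

$$\phi_U=\sum_y\sqrt{P(y)}\,|y\rangle\otimes Uv_y,\qquad\phi_{U,z}=\frac1{\sqrt M}\sum_{j=1}^M|z_j\rangle\otimes U|j\rangle.$$

Each $O[\phi_U]$ is a sampling oracle for $P$.

A query to $O[\phi_{U,z}]$ can be made with two table queries. Let $T_z$ write $z_j$ into the value register when $j\ge1$, and do nothing when $j=0$, which we treat as a dummy cell. Then $O[\phi_{U,z}]$ is the conjugate, by $(I\otimes U)T_z$, of the known reflection $O[M^{-1/2}\sum_{j\ge1}|0,j\rangle]$.

**Lemma B.1.** Fix $N$, $\mathcal Y$ and the value register. For all sufficiently large $M$, the following holds for every $P$ and every algorithm of cost at most $N$ as in Definition 2.2. The transcripts of these two experiments are within total variation distance $1/100$:

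- *Fixed:* draw one Haar unitary $U$, and use $O[\phi_U]$ in every circuit.
- *Fresh:* for each circuit, draw a new Haar unitary $U$ and a new table $z\sim P^M$, and use $O[\phi_{U,z}]$.

*Proof.* Treat circuits without queries as coins, and fix the coins. There are then at most $N$ circuits, each with at most $N$ queries.

We first replace the shared $U$ by independent copies. Let $n=O(M)$ be the dimension on which the oracle acts. The final state of a circuit is a polynomial of degree at most $N$ in the entries of the oracle, which is its own inverse. So the state lies in a subspace of dimension at most $(n^2+1)^N$ that does not depend on $U$. If $\Pi$ projects onto this subspace, then $\Pr(o\mid U)\le\langle o|\Pi|o\rangle$. Hence

$$\sum_o\sup_U\Pr(o\mid U)\le(n^2+1)^N.$$

For a history $H$ of the first $\ell$ outcomes, let $L_H(U)$ be its probability given $U$. Multiplying the last bound over the circuits gives $\sum_H\sup_UL_H(U)\le(n^2+1)^{N^2}$.

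For each $H$, choose a set of outcomes of the next circuit, and let $F_H(U)$ be its probability. This function is $6N$-Lipschitz. By Lemma 2.4(4), for every $v>0$,

$$\sum_H\mathbb E\big[L_H(U)\,(F_H(U)-\mathbb EF_H)\big]\le v+(n^2+1)^{N^2}e^{-cMv^2/(36N^2)}.$$

The maximum of the left side over the chosen sets is the total variation distance caused by redrawing $U$ for circuit $\ell+1$. With $v=M^{-1/3}$, the right side tends to zero as $M\to\infty$.

Now consider the hybrid experiments in which the first $\ell$ circuits share $U$ and all later circuits use independent copies. Consecutive hybrids differ by at most the distance just bounded. There are at most $N$ steps, so redrawing $U$ for every circuit changes the transcript by $o(1)$.

It remains to introduce the tables. Let $\hat P$ be the empirical law of $z$. Then

$$\phi_{U,z}=\sum_y\sqrt{\hat P(y)}\,|y\rangle\otimes Uv'_y$$

for an orthonormal family $(v_y')$ that depends on $z$. Given $z$, the families $(Uv'_y)$ and $(Uv_y)$ have the same law. So we can couple the two states with expected squared distance

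$$\mathbb E\sum_y\Big(\sqrt{\hat P(y)}-\sqrt{P(y)}\Big)^2\le|\mathcal Y|/M.$$

This changes the transcript by at most $3N^2\sqrt{|\mathcal Y|/M}$. All the estimates are uniform in $P$ and in the algorithm. ∎

### B.6 Proof of Proposition 3.6

Put $\tau=\sqrt{k/m}\le1/2$ and $\theta=\tau\sqrt k\,u$, so that $\theta$ is uniform on $[-\tau,\tau]^k$. Let $\mathbf e_i$ be the standard basis vectors. Define the law $P_\theta$ of $X$ by

$$P_\theta(0)=1-q,\qquad P_\theta\Big(\pm\frac{\sqrt m}q\,\mathbf e_i\Big)=\frac{q(1\pm\theta_i)}{2k}.$$

Then $\mathbb EX=u$ and $\|X\|_{L^p}=\sqrt m\,q^{-1/p'}$.

Put $N=c_\eta\mathsf C(q,m,k)$. Let $O=O[\phi_U]$ for a Haar unitary $U$, with $M$ as in Lemma B.1. At a loss of $1/100$ in probability, we may analyze the fresh experiment. Condition on the coins and on all its Haar unitaries, which are independent of $\theta$.

**Fisher information.** The score $h_i=\partial_{\theta_i}\ln P_\theta$ has mean zero and satisfies $|h_i|\le2$. The scores have disjoint supports, each of probability $q/k$. Put $D'=\min\{D,N\}$. A circuit with $s\le D'$ oracle queries makes $2s$ table queries. By both parts of Theorem 3.5, the trace of its Fisher information matrix is

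$$O\big(s\min\{D'q,\ \sqrt q+D'q/k\}\big).$$

The tables are independent given $\theta$. By the chain rule for Fisher information, the trace $\mathcal J(\theta)$ for the whole transcript satisfies

$$\mathcal J(\theta)=O\big(\min\{ND'q,\ N\sqrt q+ND'q/k\}\big).$$

Take $c_\eta\le1/4$. By the definition of $\mathsf C$, one of two cases holds.

- $N\le2c_\eta m/(Dq)$. Then $ND'q\le2c_\eta m$.
- $N\le2c_\eta m/\sqrt q$ and $N\le4c_\eta\max\{\sqrt{mk/q},\,mk/(Dq)\}$. Then $N\sqrt q+ND'q/k\le6c_\eta m$.

In both cases $\mathcal J(\theta)=O(c_\eta m)$.

**Mutual information.** The probability of a transcript is a polynomial in $\theta$. On the cube it is either identically zero or positive. Apply Lemma 2.4(5) to each nonzero one and sum. The mutual information between $\theta$ and the transcript is then at most

$$\tau^2\,\mathbb E\mathcal J(\theta)=O(c_\eta k).$$

For small $c_\eta$ this is at most $\eta k$.

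If $u$ and the transcript were independent, the event $u\in S$ would have probability at most $e^{-b}$. The data processing inequality therefore gives $b\Pr[u\in S]-\ln2\le\eta k$. Averaging over the conditioning completes the proof. ∎

### B.7 Proof of Theorem 3.7

If $\kappa<800$, then $\Phi=O(1)$. One query is necessary because $X$ may be an arbitrary constant.

Otherwise apply Lemma 3.2(2) with $\kappa'=\kappa/400$ in place of $\kappa$, and with $k_0=1$. Take the instance of Proposition 3.6 for the resulting $q$, $k$ and $m=\kappa'^2q^{2/p'}$, with $\eta=1$. Then $\|X\|_{L^p}=\kappa'$. The vector $200\epsilon X$, padded with zeros to dimension $d$, satisfies the hypothesis of Problem 3.1.

Solving that problem locates $u$ in a ball of radius $1/200$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. So this ball has measure at most $(\sqrt{2\pi e}/400)^k\le e^{-4k}$ under the law of $u$.

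An algorithm of cost at most $c_1\mathsf C(q,m,k)$ therefore succeeds with probability at most

$$\frac{k+1}{4k}+\frac1{100}<\frac23.$$

Finally, $\mathsf C(q,m,k)=\Omega(\Phi(\kappa',d,D))=\Omega(\Phi(\kappa,d,D))$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4.2(1)

At the current point, use Algorithm 1 to obtain $g$ within $\epsilon/4$ of the gradient. If $\|g\|\le3\epsilon/4$, output the point. Otherwise move a distance $\epsilon/(2L)$ in the direction $-g/\|g\|$.

In the second case $\langle\nabla f,g/\|g\|\rangle\ge\epsilon/2$, so $f$ decreases by at least $\epsilon^2/(8L)$. Hence $8T+1$ estimates suffice. Give each of them failure probability $1/(24T+3)$. ∎

### C.2 Proof of Theorem 4.2(2)

Let $n=\lfloor cT\rfloor$ and $\kappa'=c\kappa$, for a small constant $c$. Let $k_0=\lceil C'\log(\kappa T)\rceil$, for a large constant $C'$. Apply Lemma 3.2(2) with $\kappa'$ and dimension $\lfloor d/T\rfloor$ to obtain $q$, $k\ge k_0$ and $m=\kappa'^2q^{2/p'}$.

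Put $\beta=10^{-3}$, $\eta=\beta^2/100$ and $N_0=c_\eta\mathsf C(q,m,k)$. Draw independent instances $(u_\ell,O_\ell)$, $1\le\ell\le n$, from Proposition 3.6. Let $X_\ell$ be the vector that $O_\ell$ samples. We show that cost $N=nN_0/2$ is insufficient. Note that $N$ is at most polynomial in $\kappa T$.

**The function.** For $x=(x_1,\dots,x_n)\in(\mathbb R^k)^n$, put

$$\rho(y)=\frac y{\sqrt{1+\|y\|^2}},\qquad s_\ell=\langle u_\ell,\rho(x_\ell)\rangle,\qquad s_0=1.$$

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,\beta]$, equals $1$ on $[2\beta,\infty)$, and satisfies $\chi'\le2/\beta$. Define

$$f(x)=\sum_{\ell=1}^n\Big(\tfrac12\|x_\ell\|^2-\chi(s_{\ell-1})(1+s_\ell)\Big).$$

The other $d-nk$ coordinates are unused. Since $|s_\ell|\le\|u_\ell\|\le1$, we have $f(0)-\inf f\le2n$. The Hessian is block tridiagonal with bounded blocks, so $\nabla f$ is $L_0$-Lipschitz for an absolute constant $L_0$.

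*Claim.* If all $\|u_\ell\|\ge1/2$ and $\|\nabla f(x)\|<1/40$, then all $s_\ell\ge2\beta$.

Suppose that $\ell$ is the first index with $s:=s_\ell<2\beta$. The gradient in block $\ell$ is

$$g=x_\ell-\lambda\,\nabla\rho(x_\ell)u_\ell,\qquad\lambda=1+\chi'(s)(1+s_{\ell+1})\in[1,1+4/\beta],$$

with $\lambda=1$ if $\ell=n$. Writing $w=\sqrt{1+\|x_\ell\|^2}$, we have

$$\langle g,x_\ell\rangle=\|x_\ell\|^2-\frac{\lambda s}{w^2}\ge\|x_\ell\|^2-9,\qquad\langle g,u_\ell\rangle=sw-\frac{\lambda(\|u_\ell\|^2-s^2)}w.$$

If $\|x_\ell\|\ge4$, the first relation gives $\|g\|>1$. Otherwise $w<5$, and we use the second. It gives $\langle g,u_\ell\rangle\le-1/4$ when $s\le-1/4$. It gives $\langle g,u_\ell\rangle\le10\beta-3/80<-1/40$ when $s>-1/4$. Each case contradicts the hypothesis, which proves the claim.

**The oracle.** Define the *level* of $x$ to be $1+\max\{j\ge0:s_j>\beta\}$. At a point of level $\ell\le n$, both $\chi(s_j)$ and $\chi'(s_j)$ vanish for $j\ge\ell$. Therefore

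$$\nabla f(x)=b_\ell(x)+A_\ell(x)u_\ell,$$

where $b_\ell$ and $A_\ell$ depend only on $u_1,\dots,u_{\ell-1}$, and $\|A_\ell(x)\|=O(1)$.

The oracle at $x$ applies $O_\ell$ and writes $b_\ell(x)+A_\ell(x)X_\ell$ into a new value register. At level $n+1$ it writes the exact gradient. The noise has $L^p$ norm $O(\kappa')$.

**An idealized run.** Treat the output point as a last circuit with no queries. Keep a counter $\ell$, initially $1$. When a circuit is chosen, increase the counter by one if $\ell\le n$ and some point of the circuit has $s_\ell>\beta$. Then run the circuit, computing levels only from the indices below the updated counter. With the counter at $\ell$, these oracles depend only on $u_1,\dots,u_{\ell-1}$ and $O_1,\dots,O_\ell$.

Call the run *lucky* if, for some $j$, a point chosen while the counter is below $j$ has $s_j>\beta$. The real and idealized runs can be coupled to agree unless this happens. Points chosen while the counter is below $j$ are independent of $u_j$. By Hoeffding's inequality, $\Pr[\langle u_j,v\rangle>\beta]\le e^{-\beta^2k/2}$ for every fixed $v$ with $\|v\|\le1$. So the run is lucky with probability at most $n(N+1)e^{-\beta^2k/2}$.

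*Stage $\ell$* consists of the circuits run with the counter at $\ell$. Call it *cheap* if the counter leaves $\ell$ after at most $N_0$ queries in that stage.

Condition on the run up to the start of stage $\ell$ and on the earlier instances. The pair $(u_\ell,O_\ell)$ still has its original law. Continue with the counter frozen at $\ell$, and stop just before the number of further queries would exceed $N_0$. This is a $D$-bounded algorithm of cost at most $N_0$ with oracle $O_\ell$. Let it output

$$S=\{u:\langle u,\rho(x_\ell)\rangle>\beta\text{ for some point }x\text{ chosen so far}\},$$

where the points of the circuit that was not run are included.

The set $S$ has measure at most $(N+1)e^{-\beta^2k/2}\le e^{-\beta^2k/4}$. If the stage is cheap, then $u_\ell\in S$. By Proposition 3.6, this has probability at most $0.04+4/(\beta^2k)+0.01\le1/10$.

Suppose that a run is successful and not lucky, and that all $\|u_\ell\|\ge1/2$. By the claim, the run completes all $n$ stages. Its cost is at most $nN_0/2$, so at least $n/2$ stages are cheap. By Markov's inequality, this has probability at most $1/5$. Hoeffding's inequality also gives $\Pr[\|u_\ell\|<1/2]\le e^{-k/72}$. For large $C'$, the success probability is therefore at most

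$$\tfrac15+n(N+1)e^{-\beta^2k/2}+ne^{-k/72}<\tfrac23.$$

**Scaling.** Put $a=41\epsilon$ and use the function

$$x\mapsto\frac{a^2L_0}L\,f\Big(\frac{Lx}{aL_0}\Big).$$

Its gradient is $L$-Lipschitz. For small $c$, its initial gap is at most $\Delta$ and its noise is at most $\sigma$. Its $\epsilon$-stationary points correspond to points with $\|\nabla f\|<1/40$. By Lemma 3.2(2), $N=\tilde\Omega(T\,\Phi(\kappa,\lfloor d/T\rfloor,D))$. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 5.2(1)

At the current point put $Y=\nabla F(x;\xi)/(G+\sigma)$, so that $\mathbb E\|Y\|^p\le1$. Define $J$, $Z_j$ and $q_j$ from $Y$ as in Algorithm 1. Put $\eta=1/(12\kappa)$ and $\Lambda=C\log(2\kappa)$ for a large constant $C$, and let

$$\gamma_j=\max\Big\{1,\min\Big\{\frac D\Lambda,\frac1{2\sqrt{q_j}}\Big\}\Big\}.$$

With probability $1/\gamma_j$, let $Z_j'$ be a sample of the $\gamma_j$-amplification of $Z_j$. Otherwise put $Z_j'=0$. Every circuit has at most $D$ queries, and the expected total number of queries is $O((J+1)\Lambda)$. The gradient estimate is

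$$g=\sum_{j=0}^J2^{j+1}Z'_j/\gamma_j.$$

Its bias satisfies $\|\mathbb Eg-\mathbb EY\|\le3\eta+1/(4\kappa)=1/(2\kappa)$. Its second moment satisfies

$$\mathbb E\|g\|^2\le8(J+1)\sum_{j=0}^J\frac{4^jq_j}{\gamma_j}\le8(J+1)\sum_{j=0}^J\Big(\frac\Lambda D2^{j(2-p)}+2\cdot2^{j(2-3p/2)}\Big)=:V.$$

Since $2^J=O(\kappa^{1/(p-1)})$, we have $V=\tilde O(\bar\Phi(\kappa,D)/\kappa^2)$.

Run $n=\lceil4\kappa^2V\rceil$ projected gradient steps with step size $\alpha=R/\sqrt{Vn}$. For a minimizer $x^*$, nonexpansiveness of the projection gives

$$\sum_t\langle g_t,x_t-x^*\rangle\le\frac{R^2}{2\alpha}+\frac\alpha2\sum_t\|g_t\|^2.$$

By convexity, the average iterate has expected suboptimality at most

$$(G+\sigma)R\Big(\sqrt{V/n}+\frac1{2\kappa}\Big)\le\epsilon.$$

The expected number of queries is $\tilde O(\bar\Phi(\kappa,D))$. Finally, run the method with $\epsilon/6$, and stop it at six times its expected number of queries. By Markov's inequality it succeeds with probability at least $2/3$. ∎

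### D.2 Proof of Theorem 5.2(2)

Put $a=4\cdot200^2\epsilon/R$. Take the instance $(u,O)$ of Appendix B.7 with $\kappa'=\sigma/(2a)$, padded with zeros. For small $c$ we have $\kappa'\ge2$ and $2a\le G$. On the ball of radius $R/2$ about the origin, let

$$f(x)=\frac aR\|x\|^2-a\langle u,x\rangle,\qquad\nabla F(x;\xi)=\frac{2a}Rx-aX.$$

Assumptions 1.1 and 5.1 hold, and a gradient query uses one query to $O$.

The minimizer is $Ru/2$, and the suboptimality of $x$ equals $\frac{aR}4\|2x/R-u\|^2$. An $\epsilon$-optimal point therefore locates $u$ in a ball of radius $1/200$. By the argument of Appendix B.7, this requires cost $\Omega(\Phi(\kappa',d,D))=\Omega(\Phi(\sigma R/\epsilon,d,D))$. ∎
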